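# GENIUS Without Additivity: Heteroscedasticity Reveals a Valid Instrument Among Many Weak Invalid Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** GENIUS methods for Mendelian randomization allow every genetic variant to be pleiotropic, but they require additive equations for the exposure and the outcome. We ask what heteroscedasticity identifies when both equations are unknown. In a model with a latent heteroscedastic input to the exposure, an unknown number of pleiotropic indices, and confounders of any dimension, we show that the data determine the space of pleiotropic effects. They therefore determine a valid instrument, even if no single variant is one. The result holds for any outcome type and needs neither a known error distribution nor a completeness condition. For a Gaussian gene-environment interaction, we derive moment conditions with a unique solution and construct an estimator that is asymptotically normal at the root-$n$ rate with many weak discrete variants. The estimator uses polygenic scores that need not be consistent for the true genetic effects.

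*Keywords:* Binary outcome; exclusion restriction; heteroscedasticity; measurement scale; nonseparable model; polygenic score

## 1 Introduction

### 1.1 Challenges in identification by heteroscedasticity

Mendelian randomization (MR) uses single nucleotide polymorphisms (SNPs) as instrumental variables (IVs). Its main weakness is pleiotropy: SNPs may affect the outcome through pathways other than the exposure. GENIUS (Tchetgen Tchetgen et al., 2021) and its many-weak-IV version GENIUS-MAWII (Ye et al., 2024) tolerate pleiotropy in every SNP, provided that the SNPs affect the variance of the exposure.

This robustness relies on additivity, which raises three difficulties.

1. Additivity depends on the measurement scale. It generally cannot hold for both body mass index and its logarithm, and a change of scale can itself create heteroscedasticity (Sun et al., 2013).
2. Many outcomes are binary. Ye et al. (2024) treat the log-linear link but set aside the logistic and probit links.
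3. Causal effects may be nonlinear and heterogeneous, and pleiotropic pathways may interact with confounders. In one simulation with such an interaction, the coverage of GENIUS-MAWII falls to zero (Ye et al., 2024, Table 2).

It is natural to ask whether heteroscedasticity can separate causation from pleiotropy when neither equation is additive.

### 1.2 Prior work

Rigobon (2003), Klein and Vella (2010) and Lewbel (2012) use heteroscedasticity to identify linear structural equations. Related methods for invalid IVs include Sun et al. (2022), Liu et al. (2023) and, for linear and partially linear causal graphs, Zou et al. (2026). Each restricts the outcome equation on a specified scale. Wang et al. (2025) generalize the estimation theory of Ye et al. (2024), taking identifying moment conditions as given.

A second strand allows nonseparable outcomes. Li and Guo (2022) allow an unknown link but require most IVs to be valid. D'Haultfœuille et al. (2024) relax the exclusion restriction in a control function model, using points at which the IV is locally irrelevant. Their first stage is monotone in a scalar unobservable. In the GENIUS setting, the exposure contains both a confounder and a separate heteroscedastic error, and its conditional rank is generally not a control function.

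Closest to our question, Kolesár and Plagborg-Møller (2025) study a nonparametric version of identification by heteroscedasticity and find very large identified sets. Their explanation is that changing the scale of a latent shock says little about the effect of changing its location.

### 1.3 Our contributions

In MR, SNPs also change the location of the latent shock. What is unknown is which combination of SNPs does so without moving a pleiotropic pathway. We show that variation in scale reveals this combination.

Theorem 1 identifies the pleiotropic space with both structural functions, the error law, the variance function and all SNP coefficients unknown. Identification is global and holds at every structure satisfying the assumptions. It yields an average causal response and, when the exposure is additive on some unknown scale, the distribution of the potential outcomes.

For a Gaussian gene-environment interaction, Theorem 2 gives polynomial moment conditions and proves that their solution is unique and nondegenerate. Theorem 3 gives root-$n$ inference with discrete SNPs and places no upper bound on their number.

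Section 2 introduces the model, and Section 3 treats identification. Sections 4 and 5 cover estimation and diagnosis, and Section 6 discusses limitations. Proofs are in the supplement.

## 2 Review of GENIUS and a nonseparable model

We observe independent copies of $(Z,A,Y)$, where $Z\in\mathbb R^m$ contains the candidate IVs, $A$ is the exposure and $Y$ is the outcome. With $U$ unmeasured and independent of $Z$, GENIUS assumes
$$E(Y\mid A,U,Z)=\beta_0A+\alpha(Z)+\xi_y(U),\qquad E(A\mid U,Z)=\gamma(Z)+\xi_a(U).$$
Then $\beta_0$ solves
$$\operatorname{Cov}\{Z,\operatorname{Cov}(A,Y\mid Z)\}=\beta\operatorname{Cov}\{Z,\operatorname{Var}(A\mid Z)\}.\tag{1}$$

To see the role of scale, let $Z$ and $U$ be standard normal, $A=\exp(\gamma^TZ+U)$ with $\gamma\ne0$, and $Y=\alpha^TZ+U$. There is no causal effect. Yet all $m$ equations in (1) hold at
$$\beta=\frac{e^{-(1+\|\gamma\|^2)/2}}{2(e-1)}>0,$$
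so their overidentifying restrictions cannot reveal the error.

We consider instead the model
$$S=\gamma^TZ+\sigma(\delta^TZ)\,\epsilon,\qquad T=\alpha^TZ,\tag{2}$$
$$A=g(S,U),\qquad Y(a)=f(a,T,U),\qquad Y=Y(A),\tag{3}$$
where $Z$, $\epsilon$ and $U$ are mutually independent. Here $S$ is a latent input to the exposure, and $T\in\mathbb R^k$ collects $k\ge0$ pleiotropic pathways. The variable $U$ has arbitrary dimension and contains all confounders and remaining noise. The exposure takes values in a known open interval $I$. The measurable functions $g,f,\sigma$, the laws of $\epsilon$ and $U$, and $k,\gamma,\delta,\alpha$ are all unknown.

Equation (3) allows any interaction of $S$ with $U$, and any interaction among $A$, $T$ and $U$. It includes logistic and probit outcomes. It also includes the main simulation design of Ye et al. (2024) and their design that violates the outcome model.

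Let $A^r=g(S+r,U)$ and $Y^r=Y(A^r)$ be the exposure and outcome after adding $r$ to the latent input. Our main target is the average causal response
$$\beta_0=\frac{\partial E(Y^r)/\partial r}{\partial E(A^r)/\partial r}\bigg|_{r=0},\tag{4}$$
whenever this ratio is defined. If differentiation and expectation can be exchanged, then $\beta_0=E(\partial_af\,\partial_sg)/E(\partial_sg)$. For increasing $g$, this is a convex average of individual causal slopes, as in Angrist et al. (2000). Under a constant linear effect it is the GENIUS parameter.

## 3 Nonparametric identification

**Assumption 1 (distinct pathways).** The matrix $(\gamma,\delta,\alpha)$ has rank $k+2$.

**Assumption 2 (heteroscedasticity).** The function $\sigma:\mathbb R\to\mathbb R$ is continuous, monotone and nonconstant. The error $\epsilon$ has a density, and the modulus of its characteristic function $\chi$ is not constant on any interval.

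**Assumption 3 (responsive exposure).** For each compact $I_0\subset I$, there are $c,C>0$ such that $P\{g(s,U)\in I_0\}\le Ce^{-c|s|}$ for all $s$.

Assumption 1 allows every SNP to be pleiotropic and allows $k$ to be as large as $m-2$. It permits correlated pleiotropy, excluding only exact linear dependence among the coefficient vectors. Assumption 2 allows arbitrarily mild heteroscedasticity. Its condition on $\chi$ holds for any density whose characteristic function is analytic away from zero, including the normal, uniform, gamma and Student densities. Assumption 3 holds, for example, if
$$g(s,U)=h\{s+\xi(U)\},\tag{5}$$
where $h:\mathbb R\to I$ is an unknown increasing bijection and $\xi(U)$ has exponential tails.

We also make a normalization. Let $Q_{s,\tau}$ be the law of $\big(g(s,U),\,f\{g(s,U),\tau,U\}\big)$. Call $b\ne0$ *idle* if, for each $r$, $Q_{s,\tau+rb}=Q_{s,\tau}$ for almost all $(s,\tau)$. An idle coordinate of $T$ can be frozen at a constant without changing $Q$ outside a null set. We assume throughout that there are no idle directions.

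**Theorem 1.** *Suppose that (2)–(3) and Assumptions 1–3 hold, and that $Z$ has an everywhere positive density.*

*(a) The law of $(Z,A,Y)$ determines $k$, $\operatorname{span}(\alpha)$, $\operatorname{span}(\delta)$ and $\operatorname{span}(\gamma,\delta)$. Hence it determines the nonempty set of valid directions*
$$\mathcal U=\{u:\ \alpha^Tu=0,\ \delta^Tu=0,\ \gamma^Tu\ne0\}.$$

*(b) For $u\in\mathcal U$ and $r'=r\gamma^Tu$, the law of $(A,Y)$ given $Z=z+ru$ is the law of $(A^{r'},Y^{r'})$ given $Z=z$. In particular, $\beta_0$ is identified.*

*(c) If (5) also holds, then for $u\in\mathcal U$, compact $I_0\subset I$ and almost all $z$,*
$$\int P(A\in I_0,\,Y\le y\mid Z=z+ru)\,dr=\frac1{|\gamma^Tu|}\int_{I_0}P\{Y(a)\le y\mid Z=z\}\,dh^{-1}(a).\tag{6}$$
*Thus the law of $Y(a)$ given $Z$ is identified for $dh^{-1}$-almost every $a$.*

The density condition idealizes $Z$ as a vector of polygenic scores. Section 4 treats discrete SNPs.

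The reason for identification is as follows. For any bounded $\Phi$, regard $E\{\Phi(A,Y)\mid Z\}$ as a surface over the coordinates $(\gamma^TZ,\alpha^TZ)$, with one surface for each value of $\delta^TZ$. These surfaces are blurred copies of a single surface. Since $\epsilon$ moves $S$ and leaves $T$ fixed, the blurring is along the valid direction. Comparing different amounts of blur reveals that direction, whatever $f$ and $g$ are. The proof adapts the cross-relation device from blind deconvolution (Xu et al., 1995).

The next result shows why Assumptions 1 and 2 cannot simply be dropped.

**Proposition 1.** *(a) Suppose that $\sigma$ is constant and (5) holds. For every $b\in\mathbb R^k$, the observed law also arises from (2)–(3) with pleiotropic coefficients $\alpha+\gamma b^T$.*

*(b) Let $A=S+U_1$ and $Y(a)=\beta_0a+T+U_2$, with $k=1$, $\sigma$ bounded, $\epsilon$ standard normal, and $(U_1,U_2)$ centered, nonsingular and normal. If $\delta^TZ$ may be an additional coordinate of $T$, then every effect in a neighborhood of $\beta_0$ is compatible with the observed law.*

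Part (a) covers the example in Section 2. Heteroscedasticity produced only by the measurement scale can satisfy the GENIUS relevance condition without locating the pleiotropic space.

## 4 Estimation and inference with many weak invalid IVs

For estimation we adopt the first-stage error used in the simulations of Ye et al. (2024). The functions $f$ and $g$ and the law of $U$ remain unknown.

**Assumption 4 (Gaussian interaction).** $\sigma(t)=\sigma_0+t$ for an unknown $\sigma_0$, and $\epsilon\sim N(0,1)$.

Thus an unobserved environment $\epsilon$ changes the effect of SNP $j$ from $\gamma_j$ to $\gamma_j+\delta_j\epsilon$. Write
$$V=(\gamma^TZ,\ \sigma_0+\delta^TZ,\ T)\in\mathbb R^p,\qquad p=k+2.$$
We do not observe $V$. We use $q\ge p$ polygenic scores $W=B^TZ$ with fixed weights, such as externally trained scores for the exposure, its variance and the outcome.

We first study the Gaussian limit of many weak SNPs. Suppose that $(V,W)$ is normal and independent of $(\epsilon,U)$, that $E(W)=0$ and $\operatorname{Var}(W)=I_q$, and that $M=\operatorname{Cov}(V,W)$ has rank $p$. For bounded $\Phi$, define the observable function
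$$G_\Phi(\zeta)=E\big\{\Phi(A,Y)\exp(\zeta^TW-\|\zeta\|^2/2)\big\}.$$
Its derivatives at zero are moments of $\Phi(A,Y)$ against Hermite polynomials in $W$, as in Li (1992).

Let $\partial_v$ denote the derivative in direction $v$. For $u\in\mathbb R^q$ and $c=(v,d,\ell_0,\ell_1)\in\mathbb R^{3q+1}$, put
$$L_{u,c}=\partial_v-(\ell_0+\ell_1^T\zeta+\partial_d)\,\partial_u^2.\tag{7}$$
Call a differential operator $L$ *null* if $LG_\Phi\equiv0$ for every bounded $\Phi$.

**Theorem 2.** *Consider the Gaussian limit under Assumptions 3–4 and the regularity condition in Section S3.1.*

*(a) The operator $\partial_v$ is null if and only if $Mv=0$.*

*In (b) and (c), let $q=p$ and $u_0=M^{-1}(1,0,\dots,0)^T$.*

*(b) There is $c_0\ne0$ such that $L_{u_0,c_0}$ is null. Conversely, suppose that $L_{u,c}$ is null, $c\neq0$ and $\operatorname{Cov}(u^TW,A)\ne0$. Then $u$ is proportional to $u_0$, $c$ is determined by $u$ up to a scalar, and*
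$$\beta_0=\frac{\operatorname{Cov}(u^TW,Y)}{\operatorname{Cov}(u^TW,A)}.\tag{8}$$

*(c) At such a solution, if $\frac{d}{dr}L_{u+r\dot u,\,c+r\dot c}\big|_{r=0}$ is null, then $\dot u$ is proportional to $u_0$.*

The score $u_0^TW$ is independent of $(T,\delta^TZ,\epsilon,U)$, so it is a valid IV, and (8) is its Wald ratio. Evaluating the null equation at $\zeta=0$ gives one of the moment conditions:
$$E\Big(\Phi(A,Y)\Big[v^TW-(\ell_0+d^TW)\{(u^TW)^2-\|u\|^2\}+2(d^Tu)\,u^TW\Big]\Big)=0.$$
These conditions express the heat equation: increasing a Gaussian variance acts as a second derivative in the mean (Price, 1958). The free vector $d$ makes the family (7) invariant under affine changes of coordinates. For this reason, imperfect scores cause no attenuation bias.

To define the estimator, fix bounded functions $\Phi_1,\Phi_2,\dots$ whose integrals determine finite signed measures on $I\times\mathbb R$. Sines and cosines with rational frequencies will do. Let
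$$\|L\|_J^2=\sum_{j=1}^J\sum_{r=0}^J\|\nabla^r(LG_{\Phi_j})(0)\|^2,$$
using Euclidean norms of the derivative tensors. Let $\|L\|_{J,n}$ be the version based on sample averages. The estimator has three steps.

1. Standardize $W$ to have sample mean zero and identity sample covariance. Replace it by its coordinates along the orthonormal eigenvectors of the quadratic form $v\mapsto\|\partial_v\|_{J,n}^2$ whose eigenvalues exceed a threshold $\rho_n$.
2. With the retained scores, let $(\hat u,\hat c)$ minimize
$$\|L_{u,c}\|_{J,n}^2+\{\widehat{\operatorname{Cov}}(u^TW,A)-1\}^2\tag{9}$$
over $\|u\|\le C_u$ and $\|c\|=1$.
3. Let $\hat\beta$ be the sample version of (8) at $\hat u$.

For fixed $u$, the minimization over $c$ is an eigenvalue problem. The dimension of the optimization does not depend on $m$.

We now return to discrete SNPs. Their number, law and coefficients may change with $n$, and so may $\beta_0$. We hold $k,q,f,g$ and the law of $U$ fixed.

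**Assumption 5 (many weak SNPs).** The SNPs form independent blocks, with arbitrary dependence within blocks. Let $D=(V,W)$, and let $D_l$ be the centered contribution of block $l$ to $D$.

(i) The mean and covariance of $D$ converge. In the limit, $\operatorname{Var}(W)$ is nonsingular and $\operatorname{Cov}(V,W)$ has rank $p$.

(ii) The $\|D_l\|$ are uniformly bounded, and
$$\eta_n=\Big\|\sum_lE(D_l^{\otimes3})\Big\|+\sum_lE\|D_l\|^4\to0.$$

Let $\hat\pi$ collect the sample means of the products of $1,A,Y,\Phi_1,\dots,\Phi_J$ with monomials of degree at most $J+3$ in the original scores. Given the number of retained scores, $\hat\beta$ is a function $\Xi(\hat\pi)$. Let $\hat\Omega$ be the sample covariance matrix of these products.

**Theorem 3.** *Suppose that (2)–(3), Assumptions 3–5 and the regularity condition in Section S3.1 hold. Let $\rho_n\to0$ with $(n^{-1/2}+\eta_n)/\rho_n\to0$. There are finite $J_0$ and $C_0$ such that, for fixed $J\ge J_0$ and $C_u>C_0$, the first step retains $k+2$ scores with probability tending to one, and*
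$$\hat\beta-\beta_0=O_p(n^{-1/2}+\eta_n).$$
*If also $\sqrt n\,\eta_n\to0$, then*
$$\sqrt n(\hat\beta-\beta_0)\xrightarrow{d}N(0,\mathcal V),\qquad \nabla\Xi(\hat\pi)^T\hat\Omega\,\nabla\Xi(\hat\pi)\xrightarrow{p}\mathcal V$$
*for some finite $\mathcal V$.*

Suppose that the blocks have bounded size and all coefficients are $O(m^{-1/2})$. Then $\eta_n=O(m^{-1/2})$, so consistency needs no relation between the growth rates of $m$ and $n$.

If each block is symmetric about its mean, as for independent SNPs in Hardy–Weinberg equilibrium with allele frequency $1/2$, then $\eta_n=O(1/m)$. The same order holds in probability if the coefficients of different blocks carry independent symmetric signs. In these cases, $m/\sqrt n\to\infty$ suffices for normality. For comparison, the normal limit of GENIUS-MAWII is established under $m^3/n\to0$, without external scores.

## 5 Diagnosis

The example in Section 2 shows that a test of heteroscedasticity cannot establish relevance for our model. A suitable check is the number of indices on which the exposure depends. Form the quadratic form in the first step using functions of $A$ alone. In the Gaussian limit, its rank is two for large $J$, by Theorem 2(a) applied with a constant outcome and $k=0$. If $\sigma$ is constant, its rank is at most one on every measurement scale.

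The model also has overidentifying restrictions. Under Theorem 3, the minimum of (9) is $O_p(n^{-1}+\eta_n^2)$, as shown at the end of its proof. A minimum that stays away from zero is therefore evidence against the assumptions.

## 6 Discussion

Identification by heteroscedasticity does not require additive exposure and outcome equations. In model (2)–(3), heteroscedasticity locates a valid combination of invalid IVs, and that combination gives the causal effect.

Neither this model nor the GENIUS model contains the other. GENIUS restricts only conditional means and permits nonlinear genetic effects. We require linear indices and an error $\epsilon$ that is independent of $U$. SNPs may interact with confounders of the exposure only through $S$, so the exposure-violation design of Ye et al. (2024) is not covered.

The estimation theory is narrower than the identification theory. It uses Assumption 4, and it requires the SNPs to be collectively informative even though each is weak. It also gives no explicit value of $J_0$. The moments involve third and higher powers of the scores, so precision may be poor when the scores explain little variation. We have not evaluated finite-sample performance. Rates under an unknown error law and inference under vanishing heteroscedasticity remain open.

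## References

Angrist, J. D., Graddy, K. and Imbens, G. W. (2000). The interpretation of instrumental variables estimators in simultaneous equations models with an application to the demand for fish. *Review of Economic Studies* 67, 499–527.

D'Haultfœuille, X., Hoderlein, S. and Sasaki, Y. (2024). Testing and relaxing the exclusion restriction in the control function approach. *Journal of Econometrics* 240.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.

Klein, R. and Vella, F. (2010). Estimating a class of triangular simultaneous equations models without exclusion restrictions. *Journal of Econometrics* 154, 154–164.

Kolesár, M. and Plagborg-Møller, M. (2025). Dynamic causal effects in a nonlinear world: the good, the bad, and the ugly. arXiv:2411.10415.

Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *Journal of Business & Economic Statistics* 30, 67–80.

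Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma. *Journal of the American Statistical Association* 87, 1025–1039.

Li, S. and Guo, Z. (2022). Causal inference for nonlinear outcome models with possibly invalid instrumental variables. arXiv:2010.09922.

Liu, Z., Ye, T., Sun, B., Schooling, M. and Tchetgen Tchetgen, E. (2023). Mendelian randomization mixed-scale treatment effect robust identification and estimation for causal inference. *Biometrics* 79.

Price, R. (1958). A useful theorem for nonlinear devices having Gaussian inputs. *IRE Transactions on Information Theory* 4, 69–72.

Rigobon, R. (2003). Identification through heteroskedasticity. *Review of Economics and Statistics* 85, 777–792.

Röllin, A. (2013). Stein's method in high dimensions with applications. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 49, 529–549.

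Rudin, W. (1991). *Functional Analysis*, 2nd ed. McGraw-Hill.

Sun, B., Cui, Y. and Tchetgen Tchetgen, E. (2022). Selective machine learning of the average treatment effect with an invalid instrumental variable. *Journal of Machine Learning Research* 23.

Sun, X., Elston, R., Morris, N. and Zhu, X. (2013). What is the significance of difference in phenotypic variability across SNP genotypes? *American Journal of Human Genetics* 93, 390–397.

Tchetgen Tchetgen, E., Sun, B. and Walter, S. (2021). The GENIUS approach to robust Mendelian randomization inference. *Statistical Science* 36, 443–464.

Wang, R., Chan, K. C. G. and Ye, T. (2025). GMM with many weak moment conditions and nuisance parameters: general theory and applications to causal inference. arXiv:2505.07295.

Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification. *IEEE Transactions on Signal Processing* 43, 2982–2993.

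Ye, T., Liu, Z., Sun, B. and Tchetgen Tchetgen, E. (2024). GENIUS-MAWII: for robust Mendelian randomization with many weak invalid instruments. *Journal of the Royal Statistical Society, Series B* 86. arXiv:2107.06238.

Zou, J., Li, W. and Lin, W. (2026). Using heteroscedasticity for causal discovery under hidden confounding. arXiv:2610.21219.

# Supplement

## S1 Preliminary results

We write $\hat\psi(\omega)=\int e^{-i\omega s}\psi(s)\,ds$. If $\psi$ is nonzero and decays exponentially, then $\hat\psi$ is analytic near the real line and has isolated zeros. For a bounded function $\Psi$, let $\operatorname{sp}(\Psi)$ be the support of its distributional Fourier transform.

**Lemma S1.** *Let $\Psi$ be bounded and measurable on a Euclidean space.*

*(i) If $\mu$ is a finite complex measure and $\int\Psi(\cdot+r)\,\mu(dr)=0$ almost everywhere, then $\int e^{i\xi^Tr}\mu(dr)=0$ for all $\xi\in\operatorname{sp}(\Psi)$.*

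*(ii) If $\operatorname{sp}(\Psi)\subset b^\perp$, then $\Psi(\cdot+rb)=\Psi$ almost everywhere for each $r$.*

*(iii) On the line, if $\Psi$ has a limit at $+\infty$ and every point of $\operatorname{sp}(\Psi)$ is isolated, then $\Psi$ is constant almost everywhere.*

*Proof.* (i) For $\mu$ with an integrable density, this is Theorem 9.3 of Rudin (1991). The general case follows by convolving $\mu$ with a Gaussian.

(ii) Convolve $\Psi$ with a Schwartz function of compact spectrum. The Fourier transform of the result has compact support in $b^\perp$ and some finite order $N$. It is annihilated by $(b^T\xi)^{N+1}$, since all derivatives of this function up to order $N$ vanish on the support (Hörmander, 1990, Theorem 2.3.3). The convolution is therefore polynomial along $b$, and constant along $b$ because it is bounded. Now let the Schwartz function run through an approximate identity.

(iii) Suppose that $0\ne\xi\in\operatorname{sp}(\Psi)$. Convolution with a suitable Schwartz function gives a function with spectrum $\{\xi\}$. By (ii), applied after modulation, this function is $Ce^{i\xi t}$ with $C\ne0$. But it has a limit at $+\infty$, which is impossible. Hence $\operatorname{sp}(\Psi)\subset\{0\}$, and (ii) applies. ∎

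Write $\Psi_\Phi(s,\tau)=\int\Phi\,dQ_{s,\tau}$. Call a bounded $\Phi(a,y)$ a *test function* if it vanishes for $a$ outside a compact subset of $I$. By Assumption 3, a test function satisfies $|\Psi_\Phi(s,\tau)|\le Ce^{-c|s|}$. When $\Phi=\phi(a)$, we write $\psi(s)$ for $\Psi_\Phi$.

**Lemma S2.** *Suppose that Assumption 3 holds.*

*(i) There are test functions $\phi_1(a),\phi_2(a)$ for which $\psi_1,\psi_2$ are linearly independent in $L^1$.*

*(ii) There is a set $\Lambda$, containing zero and spanning $\mathbb R^k$, with the following property. If a finite complex measure $\mu$ satisfies $\int\Psi_\Phi(\cdot+r)\,\mu(dr)=0$ almost everywhere for every test function, then*
$$\int e^{i\omega s+i\nu^T\tau}\mu(ds,d\tau)=0\quad\text{for all }\omega\in\mathbb R,\ \nu\in\Lambda.$$

*Proof.* (i) As compact intervals $I_0$ increase to $I$, the integrable functions $P\{g(s,U)\in I_0\}$ increase to one. If they were all multiples of one integrable function, their limit would be too. This is impossible.

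(ii) For $\varphi\in C_c^\infty(\mathbb R^k)$, the function
$$\omega\mapsto\iint e^{-i\omega s}\Psi_\Phi(s,\tau)\hat\varphi(\tau)\,ds\,d\tau$$
is analytic near the real line. Its integral against $\varphi_0\in C_c^\infty(\mathbb R)$ is $\hat\Psi_\Phi(\varphi_0\otimes\varphi)$. So if $\hat\Psi_\Phi$ vanishes on a nonempty open product $O_1\times O_2$, it vanishes on $\mathbb R\times O_2$. Hence $\operatorname{sp}(\Psi_\Phi)=\mathbb R\times\Lambda_\Phi$ for some $\Lambda_\Phi$.

Put $\Lambda=\bigcup_\Phi\Lambda_\Phi$. The stated property follows from Lemma S1(i), and $\Phi=\phi_1$ shows that $0\in\Lambda$. By Lemma S1(ii), any nonzero $b\perp\Lambda$ would be idle, because countably many test functions determine $Q_{s,\tau}$. Thus $\Lambda$ spans $\mathbb R^k$. ∎

## S2 Proof of results in Section 3

### S2.1 Proof of Theorem 1

Consider a second structure, marked by tildes, that satisfies the assumptions and gives the same observed law. The two conditional laws of $(A,Y)$ given $Z=z$ agree for Lebesgue-almost all $z$.

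*Step 1: the exposure plane.* For $j=1,2$, we have $E\{\phi_j(A)\mid Z=z\}=H_j(\gamma^Tz,\delta^Tz)$, where $H_j(x,t)=E\psi_j\{x+\sigma(t)\epsilon\}$. Thus
$$\int e^{-i\omega x}H_j(x,t)\,dx=\hat\psi_j(\omega)\chi\{\sigma(t)\omega\}.\tag{S1}$$
Suppose that $H_1$ is invariant under all translations along $(a,b)$. Since $\hat\psi_1$ has isolated zeros, continuity gives
$$e^{i\omega ar}\chi\{\sigma(t+br)\omega\}=\chi\{\sigma(t)\omega\}\quad\text{for all }\omega,t,r.$$
If $b\ne0$, then $|\chi|$ is constant on the interval $\sigma(\mathbb R)$, contrary to Assumption 2. So $b=0$, and then $a=0$.

The directions in $\mathbb R^m$ that leave the conditional law of $A$ unchanged are therefore exactly $\{\gamma,\delta\}^\perp$. It follows that $\operatorname{span}(\gamma,\delta)=\operatorname{span}(\tilde\gamma,\tilde\delta)$.

*Step 2: the variance index.* By Step 1, $(\tilde x,\tilde t)=(\tilde\gamma^Tz,\tilde\delta^Tz)$ is an invertible linear function of $(x,t)=(\gamma^Tz,\delta^Tz)$. Let $(a,b)$ be the displacement of $(x,t)$ that increases $\tilde x$ by one and fixes $\tilde t$. The second structure gives, almost everywhere,
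$$\int H_1(x-as,t-bs)\tilde\psi_2(s)\,ds=\int H_2(x-as,t-bs)\tilde\psi_1(s)\,ds,$$
because both sides equal $E(\tilde\psi_1*\tilde\psi_2)\{\tilde x+\tilde\sigma(\tilde t)\tilde\epsilon\}$. Transforming in $x$ and using continuity, we obtain for all $\omega,t$
$$\int\chi\{\sigma(t-bs)\omega\}\,e^{-i\omega as}\big[\hat\psi_1(\omega)\tilde\psi_2(s)-\hat\psi_2(\omega)\tilde\psi_1(s)\big]\,ds=0.\tag{S2}$$

The functions $\tilde\psi_1,\tilde\psi_2$ are linearly independent. Indeed, a linear relation between them would pass to $H_1,H_2$, then by (S1) to $\hat\psi_1,\hat\psi_2$ near zero, and then by analyticity to $\psi_1,\psi_2$.

Fix $\omega\ne0$ with $\hat\psi_1(\omega)\ne0$. The bracket in (S2) is nonzero and decays exponentially, so its transform has isolated zeros. If $b\neq0$, Lemma S1(i) shows that the spectrum of $t\mapsto\chi\{\sigma(t)\omega\}$ consists of isolated points. This function has a limit at $+\infty$, by monotonicity of $\sigma$ and the Riemann–Lebesgue lemma. By Lemma S1(iii) it is constant, contrary to Assumption 2.

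Hence $b=0$, so $\tilde\delta$ is proportional to $\delta$. Absorbing the factor into $\tilde\sigma$, we take $\tilde\delta=\delta$.

*Step 3: the pleiotropic space.* Choose any $\tilde u,\tilde v\in\ker\tilde\alpha^T$ with
$$(\tilde\gamma^T\tilde u,\delta^T\tilde u)=(1,0),\qquad(\tilde\gamma^T\tilde v,\delta^T\tilde v)=(0,1).$$
Such vectors exist by Assumption 1, and Step 1 gives $\gamma^T\tilde u\ne0$. For a test function, let $F(z)=E\{\Phi(A,Y)\mid Z=z\}$. For $z\in\delta^\perp$, consider
$$E\,F\{z+t_1\tilde v+\tilde\sigma(t_2)\tilde\epsilon\,\tilde u\}.\tag{S3}$$
The following evaluations hold for almost all $(t_1,t_2,z)$, with an exceptional set that does not depend on $\Phi$.

In the second structure, (S3) equals
$$E\tilde\Psi_\Phi\{\tilde\gamma^Tz+\tilde\sigma(t_2)\tilde\epsilon+\tilde\sigma(t_1)\tilde\epsilon',\ \tilde\alpha^Tz\},$$
where $\tilde\epsilon'$ is an independent copy of $\tilde\epsilon$. This is symmetric in $(t_1,t_2)$. In the first structure, (S3) equals
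$$E\Psi_\Phi\{\gamma^T(z+\Delta)+\sigma(t_1)\epsilon,\ \alpha^T(z+\Delta)\},\qquad \Delta=t_1\tilde v+\tilde\sigma(t_2)\tilde\epsilon\,\tilde u.$$

The map $z\mapsto(\gamma^Tz,\alpha^Tz)$ sends $\delta^\perp$ onto $\mathbb R^{1+k}$. We may therefore apply Lemma S2(ii) to the difference between the laws of the random shift at $(t_1,t_2)$ and at $(t_2,t_1)$. It shows that
$$e^{it_1(\omega\gamma+\alpha\nu)^T\tilde v}\ \chi\{\sigma(t_1)\omega\}\ \tilde\chi\{\tilde\sigma(t_2)(\omega\gamma+\alpha\nu)^T\tilde u\}\tag{S4}$$
is symmetric in $(t_1,t_2)$ for all $\omega\in\mathbb R$ and $\nu\in\Lambda$. By continuity, the symmetry holds at every $(t_1,t_2)$.

Fix $\nu\in\Lambda$ and take $\omega=-\nu^T\alpha^T\tilde u/\gamma^T\tilde u$. The last factor of (S4) is then one, so $|\chi\{\sigma(t)\omega\}|$ does not depend on $t$. Assumption 2 forces $\omega=0$, that is, $\nu^T\alpha^T\tilde u=0$. Now (S4) reduces to $\exp(it_1\nu^T\alpha^T\tilde v)$, and symmetry gives $\nu^T\alpha^T\tilde v=0$.

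Since $\Lambda$ spans $\mathbb R^k$, we have $\alpha^T\tilde u=\alpha^T\tilde v=0$. The possible choices of $\tilde u$ and $\tilde v$ span $\ker\tilde\alpha^T$, so $\ker\tilde\alpha^T\subset\ker\alpha^T$. Exchanging the two structures gives equality and proves (a).

*Step 4: causal effects.* Replacing $z$ by $z+ru$ adds $r'=r\gamma^Tu$ to $S$ and changes no other input of (3). Hence
$$\int E(Y\mid Z=z+ru)\,P_Z(dz)=E(Y^{r'}),$$
and likewise for $A$. The factor $\gamma^Tu$ cancels from the ratio of derivatives in $r$. This proves (b).

Under (5), exchange the integral on the left of (6) with the expectation over $(\epsilon,U)$. Substitute $s=\gamma^Tz+r\gamma^Tu+\sigma(\delta^Tz)\epsilon+\xi(U)$ and then $a=h(s)$. This gives (6). Viewed as a measure in $I_0$, the left side has density $P\{Y(a)\le y\mid Z=z\}$ with respect to the same measure at $y=\infty$. This proves (c). ∎

### S2.2 Proof of Proposition 1

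(a) Include $\epsilon$ in $U$ and absorb $\sigma\epsilon$ into $\xi(U)$, so that $\gamma^TZ=h^{-1}(A)-\xi(U)$. Set $\tilde T=T+b\gamma^TZ$ and
$$\tilde f(a,\tau,U)=f\big(a,\ \tau-b\{h^{-1}(a)-\xi(U)\},\ U\big).$$
Then $\tilde f(A,\tilde T,U)=Y$.

(b) Let $b=\beta_0-\beta$ and $t=\delta^TZ$. Then
$$Y=\beta A+(\alpha+b\gamma)^TZ+R,\qquad R=U_2+b\{U_1+\sigma(t)\epsilon\}.$$
Put
$$c_1(t)=\frac{\operatorname{Cov}(A,R\mid Z)}{\operatorname{Var}(U_1)},\qquad c_2(t)^2=\operatorname{Var}(R\mid Z)-c_1(t)^2\operatorname{Var}(U_1).$$
The last expression is a positive constant when $b=0$. Since $\sigma$ is bounded, it is positive for all $t$ when $|b|$ is small. Replace $R$ by $c_1(t)U_1+c_2(t)U_3$, with $U_3$ an independent standard normal variable. The normal law of $(A,Y)$ given $Z$ is unchanged, and the causal effect is now $\beta$. ∎

## S3 Proof of results in Section 4

### S3.1 Regularity condition

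**Assumption 6.** Whenever $\Phi$ is a product of two of the functions $1,a,y,\Phi_1,\Phi_2,\dots$, the function $\Psi_\Phi$ is five times continuously differentiable, and it and these derivatives are bounded by a polynomial in $(s,\tau)$. The function $\int(a^4+y^4)\,dQ_{s,\tau}$ is polynomially bounded. The denominator of (4) is nonzero in the Gaussian limit.

Smoothness is required only after averaging over $U$. For example, the condition holds with the trigonometric dictionary, $A=S+U_1$ for normal $U_1$, and a binary outcome that is logistic in $A$, $T$ and $U_1$.

### S3.2 Proof of Theorem 2

*Step 1: index coordinates.* Let $F_\Phi(x,t,\tau)=E\Psi_\Phi(x+t\epsilon,\tau)$, so that $t$ now includes $\sigma_0$. Let $N=V-E(V)$, with covariance $\Sigma\succeq MM^T\succ0$. Gaussian tilting gives
$$G_\Phi(\zeta)=\bar G_\Phi\{E(V)+M\zeta\},\qquad\bar G_\Phi(\xi)=EF_\Phi(\xi+N).$$
When $M$ is invertible, this change of variables preserves the family (7) and sends $u_0$ to the unit vector in the $x$ direction.

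We work in the coordinates $\xi=(x,t,\tau)$. We write vectors as $v=(v_x,v_t,v_\tau)$, and the affine coefficient in (7) as $\ell_0+\ell_xx+\ell_tt+\ell_\tau^T\tau$. The condition $\operatorname{Cov}(u^TW,A)\ne0$ implies $(u_x,u_t)\ne0$, since otherwise the score would be independent of $A$.

Differentiating the Gaussian density shows that each derivative of $\bar G_\Phi$ has the form
$$E\big[\Psi_\Phi\{x+N_x+(t+N_t)\epsilon,\ \tau+N_\tau\}\,w(N)\big]\tag{S5}$$
for a polynomial $w$ that does not depend on $\Psi_\Phi$. For fixed $t$, this is an integral of translates of $\Psi_\Phi$ against a finite measure with moments of all orders.

Let $\mathcal E$ be the function obtained in place of $\bar G_\Phi$ when $\Psi_\Phi$ is replaced by $e^{i\omega s+i\nu^T\tau}$. Let $L$ be an operator whose coefficients depend only on $t$. Formula (S5) has two consequences.

- If $L$ is null, then $L\mathcal E\equiv0$ for all $\omega\in\mathbb R$ and $\nu\in\Lambda$, by Lemma S2(ii).
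- If $L\mathcal E\equiv0$ for all $(\omega,\nu)\in\mathbb R^{1+k}$, then the corresponding measures vanish, so $L$ is null.

Put
$$d_0=\operatorname{Cov}(N,N_t),\quad\kappa=\operatorname{Var}(N_t),\quad\langle v\rangle=v_x\omega+v_\tau^T\nu,\quad\lambda=\frac{\omega^2}{1+\kappa\omega^2},\quad\theta=t+i\langle d_0\rangle.$$
A Gaussian integral gives $\mathcal E=e^{i\omega x+i\nu^T\tau}K(\omega,\nu,t)$, where
$$K=(1+\kappa\omega^2)^{-1/2}\exp\big\{-\tfrac12\operatorname{Var}(\omega N_x+\nu^TN_\tau)-\tfrac12\lambda\theta^2\big\}\ne0.$$
Hence, for any polynomial $w(t)$,
$$\partial_v(w\mathcal E)=\big\{(i\langle v\rangle-v_t\lambda\theta)w+v_tw'\big\}\mathcal E.\tag{S6}$$

If $\partial_v$ is null, (S6) with $w=1$ gives $v_t=0$ and $\langle v\rangle=0$ on $\mathbb R\times\Lambda$, so $v=0$. In the original coordinates this is (a), because $M$ is onto.

Next let $L_0=\partial_t-(t+\partial_{d_0})\partial_x^2$. By (S6),
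$$L_0\mathcal E=\{-\lambda+\omega^2(1-\kappa\lambda)\}\theta\,\mathcal E=0.$$
Thus $L_0$ is null, which proves the existence of $c_0$.

*Step 2: the affine coefficient depends only on $t$.* Suppose that
$$L=L_1-(\ell_xx+\ell_\tau^T\tau)\partial_u^2$$
is null, where the coefficients of $L_1$ depend only on $t$ and $(u_x,u_t)\ne0$. We show that $\ell_x=0$ and $\ell_\tau=0$.

Take $\Phi=\phi_j$ from Lemma S2(i). Then $\bar G_\Phi$ is free of $\tau$, and its transform in $x$ is $\hat\psi_j(\omega)K(\omega,0,t)$. The transforms of $L_1\bar G_\Phi$ and $\partial_u^2\bar G_\Phi$ are $\hat\psi_jR_0$ and $\hat\psi_jR_1$, where $R_0$ and $R_1$ do not depend on $j$, and
$$R_1=\{(iu_x\omega-u_t\lambda\theta)^2-u_t^2\lambda\}K(\omega,0,t).$$
For each $\omega\ne0$, $R_1$ is not identically zero in $t$. So $\partial_u^2\bar G_\Phi\not\equiv0$, and differentiating $L\bar G_\Phi=0$ in $\tau$ gives $\ell_\tau=0$.

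Transforming the remaining equation in $x$ gives
$$\hat\psi_jR_0=i\ell_x\,\partial_\omega(\hat\psi_jR_1),\qquad j=1,2.$$
Eliminating $R_0$ yields $\ell_xR_1(\hat\psi_1'\hat\psi_2-\hat\psi_2'\hat\psi_1)=0$. The Wronskian of two linearly independent analytic functions has isolated zeros. Hence $\ell_x=0$.

*Step 3: global uniqueness.* Let $L_{u,c}$ be null, with $c\neq0$ and $(u_x,u_t)\ne0$. By Steps 1 and 2, the polynomial $L_{u,c}\mathcal E/\mathcal E$ in $t$ vanishes for all $\omega\in\mathbb R$ and $\nu\in\Lambda$.

Suppose that $u_t\ne0$. By (S6), the coefficient of $t^3$ is $-(\ell_t-d_t\lambda)u_t^2\lambda^2$. Since $\lambda$ varies with $\omega$, we get $\ell_t=d_t=0$. The coefficient of $t^2$ is then $-(\ell_0+i\langle d\rangle)u_t^2\lambda^2$, so $\ell_0=0$ and $d=0$. Part (a) gives $v=0$, contradicting $c\ne0$.

Thus $u_t=0$. Rescale so that $u_x=1$, adjusting $\ell$ and $d$ to keep the operator unchanged. With $b=u_\tau^T\nu$, the equation becomes
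$$i\langle v\rangle-v_t\lambda\theta+(\omega+b)^2\big(\ell_0+\ell_tt+i\langle d\rangle-d_t\lambda\theta\big)=0.\tag{S7}$$
Its coefficient of $t$, multiplied by $1+\kappa\omega^2$, gives
$$v_t\omega^2=(\omega+b)^2\{\ell_t+(\kappa\ell_t-d_t)\omega^2\}.$$
Comparing powers of $\omega$ yields
$$d_t=\kappa\ell_t,\qquad v_t=\ell_t,\qquad\ell_tb^2=0.$$

If $\ell_t=0$, then (S7) reduces to $i\langle v\rangle+(\omega+b)^2(\ell_0+i\langle d\rangle)=0$. The first term has degree at most one in $\omega$, while the second has degree at least two unless it is zero. Both terms therefore vanish on $\mathbb R\times\Lambda$, so $c=0$.

Hence $\ell_t\ne0$. It follows that $u_\tau^T\nu=0$ on $\Lambda$, so $u_\tau=0$. Finally, $L_{u,c}-\ell_tL_0$ is a null operator of the same form whose affine coefficient has no $t$ term. By the preceding paragraph it is zero. This proves uniqueness.

For (8), Gaussian integration by parts gives
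$$\operatorname{Cov}(u_0^TW,Y)=E\{\partial_xF_y(V)\}=\partial E(Y^r)/\partial r\,\big|_{r=0},$$
and likewise for $A$.

*Step 4: nondegeneracy.* After rescaling, the derivative in (c) has the form
$$L_{u_0,\dot c}-2(t+\partial_{d_0})\partial_x\partial_{\dot u}.$$
Suppose that it is null. By Step 2, its coefficients depend only on $t$. Apply it to $\mathcal E$ and divide by $\mathcal E$. The coefficient of $t^2$ is $2i\omega\lambda(1-\kappa\lambda)\dot u_t$, so $\dot u_t=0$. The coefficient of $t$, multiplied by $1+\kappa\omega^2$, is then
$$-\dot v_t\omega^2+\omega^2\{\dot\ell_t+(\kappa\dot\ell_t-\dot d_t)\omega^2\}+2\omega(\dot u_x\omega+\dot u_\tau^T\nu).$$
The term linear in $\omega$ gives $\dot u_\tau^T\nu=0$ on $\Lambda$. Hence $\dot u_\tau=0$, which proves (c). ∎

### S3.3 A Gaussian approximation

The next lemma uses standard Gaussian interpolation; see Röllin (2013).

**Lemma S3.** *Under Assumption 5, let $D^*$ be normal with the same mean and covariance as $D$. If $H$ is four times continuously differentiable, and it and these derivatives are polynomially bounded, then $EH(D)-EH(D^*)=O(\eta_n)$.*

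*Proof.* Let $\Sigma_l=\operatorname{Var}(D_l)$. Take $D^*$ independent of $D$ and put
$$D(r)=E(D)+\sqrt r\sum_lD_l+\sqrt{1-r}\,\{D^*-E(D)\},\qquad D^{(l)}=D(r)-\sqrt rD_l.$$
By Rosenthal's inequality, each moment of these vectors is bounded uniformly in $n,r,l$. Gaussian integration by parts gives
$$\frac d{dr}EH\{D(r)\}=\frac12\sum_l\Big(r^{-1/2}E\big[D_l^T\nabla H\{D(r)\}\big]-\big\langle\Sigma_l,E\nabla^2H\{D(r)\}\big\rangle\Big).$$
Expand the first term around $D^{(l)}$, which is independent of the bounded, centered vector $D_l$. That term equals
$$\big\langle\Sigma_l,E\nabla^2H(D^{(l)})\big\rangle+\frac{\sqrt r}2\big\langle E(D_l^{\otimes3}),E\nabla^3H(D^{(l)})\big\rangle+O(E\|D_l\|^4).$$
Replacing $D^{(l)}$ by $D(r)$ changes $E\nabla^2H$ by $O(E\|D_l\|^2)$ and $E\nabla^3H$ by $O(E\|D_l\|)$. By Hölder's inequality, both resulting errors are $O(E\|D_l\|^4)$. Therefore
$$\frac d{dr}EH\{D(r)\}=\frac{\sqrt r}4\Big\langle\sum_lE(D_l^{\otimes3}),E\nabla^3H\{D(r)\}\Big\rangle+O\Big(\sum_lE\|D_l\|^4\Big)=O(\eta_n).$$
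Integrating over $r\in(0,1)$ completes the proof. ∎

### S3.4 Proof of Theorem 3

*Step 1: the moments.* Let $\pi_n=E(\hat\pi)$. Let $\pi_n^*$ and $\beta_n^*$ be the moments and the causal response when $D$ is replaced by $D^*$, and let $\pi_\infty$ be the moments under the limiting normal law.

Every coordinate of $\pi_n$ is the expectation of $F_\Phi(V)$ times a monomial in $W$. Also, $\beta_0=E\partial_xF_y(V)/E\partial_xF_a(V)$. Assumption 6 and Lemma S3 give
$$\pi_n-\pi_n^*=O(\eta_n),\qquad\beta_0-\beta_n^*=O(\eta_n),\qquad\pi_n^*\to\pi_\infty.\tag{S8}$$
The same lemma shows that the covariance of the products averaged in $\hat\pi$ converges to a matrix $\Omega$. Their fourth moments are bounded. Lyapunov's theorem and Chebyshev's inequality give
$$\sqrt n(\hat\pi-\pi_n)\xrightarrow dN(0,\Omega),\qquad\hat\Omega\xrightarrow p\Omega.\tag{S9}$$

*Step 2: finitely many conditions suffice.* Work in the Gaussian limit, with standardized scores. Operators of order at most three with affine coefficients form a finite-dimensional space. The subspaces $\{L:\|L\|_J=0\}$ decrease with $J$, so they are constant from some $J_0$ on.

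Their intersection consists exactly of the null operators. Indeed, each $LG_{\Phi_j}$ is entire, so it is determined by its derivatives at zero. Moreover, $\Phi\mapsto LG_\Phi(\zeta)$ is integration against a finite signed measure, which is determined by the $\Phi_j$.

Choose $J_0$ to work both for $W$ and for its projection on the row space of $M$. Fix $J\ge J_0$.

*Step 3: the retained scores.* By Theorem 2(a), the quadratic form $\|\partial_v\|_J^2$ at $\pi_\infty$ has kernel $\ker M$ and rank $p$. At $\pi_n^*$ its kernel contains that of the corresponding matrix $M_n$. By continuity, for large $n$ it has exactly $p$ nonzero eigenvalues, and they are bounded away from zero.

The matrix of the form is a smooth function of the moments, and $\hat\pi-\pi_n^*=O_p(n^{-1/2}+\eta_n)$. The condition on $\rho_n$ therefore ensures that $p$ scores are retained with probability tending to one.

The leading $p$-dimensional eigenspace has an orthonormal basis that is smooth in $\pi$ near $\pi_\infty$. The estimator does not depend on the choice of basis, because (9) and its constraints are invariant under orthogonal transformations.

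*Step 4: smoothness of the minimizer.* Let $u_*=u_0/\operatorname{Cov}(u_0^TW,A)$ for the projected scores in the Gaussian limit, and set $C_0=\|u_*\|$. By Step 2 and Theorem 2(b), the zeros of (9) at $\pi_\infty$ are exactly $(u_*,\pm c_*)$ for a unit vector $c_*$.

The criterion is the squared norm of a smooth vector function of $(\pi,u,c)$. Suppose that the derivative of this vector function at $(\pi_\infty,u_*,c_*)$ vanishes in a direction $(\dot u,\dot c)$ with $\dot c\perp c_*$. By Step 2, the derivative of $L_{u,c}$ is null, and also $\operatorname{Cov}(\dot u^TW,A)=0$. Theorem 2(c) makes $\dot u$ proportional to $u_*$, so $\dot u=0$. Theorem 2(b) then makes $\dot c$ proportional to $c_*$, so $\dot c=0$.

The Hessian of the criterion on the constraint manifold is thus positive definite at $(u_*,\pm c_*)$. By compactness, for $\pi$ near $\pi_\infty$ every global minimizer lies near one of these two points. The implicit function theorem shows that the minimizer is unique up to the sign of $c$ and is smooth in $\pi$. Hence $\Xi$ is continuously differentiable near $\pi_\infty$.

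*Step 5: conclusion.* For large $n$, Theorem 2(b) supplies an admissible zero of the criterion at $\pi_n^*$ whose Wald ratio is $\beta_n^*$. By uniqueness, $\Xi(\pi_n^*)=\beta_n^*$. With (S8) and (S9), this gives
$$\hat\beta-\beta_0=\nabla\Xi(\pi_\infty)^T(\hat\pi-\pi_n)+o_p(n^{-1/2})+O(\eta_n).$$
The rate and the normal limit follow, with $\mathcal V=\nabla\Xi(\pi_\infty)^T\Omega\,\nabla\Xi(\pi_\infty)$. Consistency of the variance estimator follows from (S9) and continuity of $\nabla\Xi$.

Finally, the sample criterion at the zero for $\pi_n^*$ is $O_p(\|\hat\pi-\pi_n^*\|^2)=O_p(n^{-1}+\eta_n^2)$. This proves the bound used in Section 5. ∎
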